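# Neural Temporal-Difference Learning Converges Exactly at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural temporal-difference learning (TD), projected onto a ball of radius $B$ around the random initialization, is known to approach the fixed point of a linearized model up to an error that vanishes as the width $m$ grows. We ask whether the algorithm has a limit at a fixed width, and what that limit is. For two-layer ReLU networks and inputs with a bounded density, we prove that it has exactly one stationary point once $m$ exceeds a polynomial in $B$. This point is the unique solution of the Bellman equation projected onto the nonconvex class of networks itself. The weights converge to it geometrically with population updates and at the mean-square rate $1/T$ with stochastic updates. There is no error floor, and no realizability or eigenvalue assumption. The reason is that the random initial function is too rough to be cancelled inside the ball, which keeps the constraint active. For regular transitions in dimension $d$, the result holds up to $B=m^{1/4-O(1/d)}$, and it can fail at $B=m^{1/4+O(1/d)}$.

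## 1 Introduction

With linear features, TD has an exact theory (Tsitsiklis and Van Roy, 1997, 1999). The projected Bellman equation has one solution, and the iterates converge to it almost surely. For discount factor $\gamma$, its error is at most $(1-\gamma^2)^{-1/2}$ times that of the best function in the class.

Cai, Yang, Lee and Wang (2019) proved an approximate counterpart for wide networks. They introduce a stationary point $W^\dagger$ of their algorithm and observe that it would be optimal for its own tangent class. Their analysis then replaces it by the fixed point of the model linearized at initialization. The output comes within squared distance $O(B^2T^{-1/2}+B^3m^{-1/2}+B^{5/2}m^{-1/4})$ of that surrogate. This leaves open whether $W^\dagger$ exists, whether the weights converge, and whether the result is optimal among the networks being trained.

Three difficulties arise. (i) On a continuous state space the tangent kernel has arbitrarily small eigenvalues, so it cannot dominate the nonlinearity of the network in every direction. (ii) The ball contains many reorderings of the same neurons, as well as points where a neuron vanishes and the semigradient jumps. (iii) The networks form a nonconvex class, so the contraction argument for the projected Bellman equation does not apply.

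**Contribution:** We show that the linear theory carries over to the network, initialization and projection of Cai et al. If the stationary distribution has a bounded density and $m\ge\mathrm{poly}(B)$, then the following hold with high probability.

- The stationary point $W^\dagger$ exists and is unique. It is the only zero of the mean-squared projected Bellman error (MSPBE) of the actual network class.
- Its error is at most $(1-\gamma^2)^{-1/2}$ times that of the best network in the ball, with no additive term.
- The weights converge to $W^\dagger$, geometrically with population semigradients and at the mean-square rate $1/T$ with stochastic ones.

For regular transitions, we identify $m^{1/4}$ as the largest radius at which these conclusions hold together, up to $O(1/d)$ in the exponent.

The mechanism comes from the random initialization. The initial network is a rough function that no point of the ball can cancel. We deduce that the constraint carries a Lagrange multiplier of order at least $B^{-2d/(d-3)}$, whatever the rewards and transitions are. The curvature of the ball then supplies the strong monotonicity that the kernel lacks.

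**More Related Work:** Later finite-time bounds retain a term that depends on the width (Xu and Gu, 2020; Cayci et al., 2021; Tian et al., 2023). Ke et al. (2024) obtain $\widetilde O(1/T+m^{-1/2})$ for deep smooth networks. They assume that the nonzero eigenvalues of the feature covariance are bounded below uniformly in $m$, which excludes limiting kernels of infinite rank. Agazzi and Lu (2019) prove convergence to a locally optimal fixed point for a smooth model of constant rank with a large output scale. Settai et al. (2026) prove convergence to a unique equilibrium at infinite width, after adding noise and weight decay. To our knowledge, exact convergence to a global optimum over the network class was not previously known at finite width on a continuous state space.

Several ingredients have precedents. Chen et al. (2024) show that the limiting initial function lies outside the tangent kernel's reproducing kernel Hilbert space (RKHS), and that this harms regression. We prove a finite-width version and use it to obtain convergence. Levitin and Polyak (1966) exploit a nonvanishing gradient on a strongly convex set, and Polyak (2001) finds hidden convexity in images of small balls. The scale $m^{1/4}$ appears in the quadratic models of Bai and Lee (2020). Our estimate for separated neurons is a Bernstein inequality in the spirit of Mhaskar et al. (2010). Our lower bound adapts Fourier arguments of Eldan and Shamir (2016) and Shamir (2018).

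## 2 Background

### 2.1 Policy Evaluation

Fix a Markov decision process and a policy $\pi$. State-action pairs are encoded as unit vectors $x\in\mathbb R^d$, and $x'$ denotes the successor of $x$. The chain has stationary distribution $\mu$, and the reward satisfies $|r(x)|\le\bar r$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for Euclidean norms.

The action-value function $Q^\pi$ is the fixed point of
$$\mathcal Tf(x)=r(x)+\gamma\,\mathbb E[f(x')\mid x],$$
which is a $\gamma$-contraction on $L^2(\mu)$. Let $\delta(f)=f-\mathcal Tf$. For $e=f-f'$ and $v=\delta(f)-\delta(f')$, expanding $\|e-v\|^2\le\gamma^2\|e\|^2$ gives
$$2\langle v,e\rangle\ge\|v\|^2+(1-\gamma^2)\|e\|^2.\tag{2.1}$$
Consequently, for every $R\in L^2(\mu)$,
$$2\langle v,e+R\rangle\ge(1-\gamma^2)\|e\|^2-\|R\|^2.\tag{2.2}$$

### 2.2 Optimization Formulation

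For a compact class $\mathcal F\subset L^2(\mu)$, let $\mathrm{Proj}_{\mathcal F}$ return the set of nearest points. For $f\in\mathcal F$, define
$$\mathrm{MSPBE}_{\mathcal F}(f)=\min\bigl\{\|f-h\|^2:h\in\mathrm{Proj}_{\mathcal F}\mathcal Tf\bigr\}.$$
It vanishes exactly when $f$ is a globally best fit in $\mathcal F$ to its own Bellman target.

## 3 Neural Temporal-Difference Learning

The network is
$$Q_W(x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\sigma(W_i^\top x),\qquad\sigma(y)=\max\{y,0\}.$$
The signs $b_i\sim\mathrm{Unif}\{\pm1\}$ and initial weights $W_i(0)\sim N(0,I_d/d)$ are independent, and the signs are not trained. Let $S_B=\{W:|W-W(0)|\le B\}$. The algorithm of Cai et al. (2019) is
$$W(t+1)=\mathrm{Proj}_{S_B}\bigl(W(t)-\eta_t\,g(W(t);x,x')\bigr),$$
$$g(W;x,x')=\bigl(Q_W(x)-r(x)-\gamma Q_W(x')\bigr)\nabla_WQ_W(x).$$
Each step uses a fresh stationary pair $(x,x')$, and the output is $\overline W=T^{-1}\sum_{t<T}W(t)$. Appendix D treats sampling along one trajectory.

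Define $J_W:\mathbb R^{md}\to L^2(\mu)$ by
$$(J_WU)(x)=\nabla_WQ_W(x)^\top U=\frac1{\sqrt m}\sum_i b_i\mathbf 1\{W_i^\top x>0\}\,U_i^\top x.$$
Then $|(J_WU)(x)|\le|U|$, and $Q_{V+D}-Q_V=\int_0^1J_{V+sD}D\,ds$ pointwise. With $\delta_W=\delta(Q_W)$, the population semigradient is $\bar g(W)=J_W^*\delta_W$. The *population update* uses $\bar g$ in place of $g$. A point $W\in S_B$ is *stationary* if $\bar g(W)^\top(U-W)\ge0$ for all $U\in S_B$.

Write $f_0=Q_{W(0)}$ and $J_0=J_{W(0)}$. The linearized class and the network class are
$$\mathcal F_B=\{f_0+J_0U:|U|\le B\},\qquad\mathcal N_B=\{Q_W:W\in S_B\}.$$
The guarantees of Cai et al. concern $\mathrm{MSPBE}_{\mathcal F_B}$. Ours concern $\mathrm{MSPBE}_{\mathcal N_B}$.

## 4 Main Results

Let $\omega$ be the uniform distribution on the unit sphere. Densities are taken with respect to $\omega$.

**Assumption 4.1 (Bounded Density).** We have $d\ge4$, and $\mu$ has density at most $\Lambda$.

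Bounded density is the sufficient condition that Cai et al. give for their regularity assumption. It allows deterministic transitions. The next assumption is optional and only enlarges the range of radii.

**Assumption 4.2 (Regular Transitions).** The density of $\mu$ is at least $1/\Lambda$. For every $x$, the law of $x'$ given $x$ has density at most $\Lambda$.

Fix a failure probability $p\in(0,1)$. Positive constants $c,C,c_0,c_1,c_*$ depend only on $d,\Lambda,\gamma,\bar r,p$. The constant $c_*\le1$ is chosen last and is sufficiently small. For $B\ge1$, put
$$\lambda_B=B^{-2d/(d-3)}.$$
Our **width condition** is $\varepsilon\le c_*\lambda_B$, in either of two cases.

- **Case I:** Assumption 4.1 holds, and $\varepsilon=Bm^{-1/2+1/d}$.
- **Case II:** both assumptions hold, and $\varepsilon=m^{-1/2+5/(d-2)}$.

Case I asks for $m\ge CB^{6d(d-1)/((d-2)(d-3))}$. For $d\ge10$ this exponent is below $10$, whereas the bound of Cai et al. is small only when $m\gg B^{10}$. Case II covers $1\le B\le m^{1/4-4/d}$ when $d>16$ and $m$ is large. We assume the width condition everywhere except in Section 4.3.

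### 4.1 Properties of the Stationary Point

**Theorem 4.3 (Existence, Uniqueness, and Global Optimality).** There is $c_0\le1$ such that, with $\lambda_0=c_0\lambda_B$, the following hold with probability at least $1-p$ over the initialization.

(a) There is exactly one stationary point $W^\dagger$. It lies on the boundary of $S_B$, and $\bar g(W^\dagger)=-\lambda(W^\dagger-W(0))$ for some $\lambda\ge\lambda_0$.

(b) For $W\in S_B$, we have $\mathrm{MSPBE}_{\mathcal N_B}(Q_W)=0$ if and only if $W=W^\dagger$.

(c) The network $Q^\dagger=Q_{W^\dagger}$ satisfies
$$\|Q^\dagger-Q^\pi\|\le\frac1{\sqrt{1-\gamma^2}}\min_{W\in S_B}\|Q_W-Q^\pi\|.$$

The proof is in Appendix C.1. The random initial function is essential. If neurons are initialized in cancelling pairs and $r=0$, then every $W\in S_B$ that preserves the pairing is stationary.

The same randomness limits the accuracy attainable in the ball. Let $\mathcal H$ be the RKHS of the tangent kernel
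$$K(x,y)=\mathbb E_{w\sim N(0,I_d/d)}\bigl[\mathbf 1\{w^\top x>0,\ w^\top y>0\}\bigr]\,x^\top y.$$

**Proposition 4.4 (Distance to $Q^\pi$).** With probability at least $1-p$, every $f\in\mathcal N_B\cup\mathcal F_B$ satisfies $\|f-Q^\pi\|^2\ge cB^{-6/(d-3)}$. If $Q^\pi$ agrees $\mu$-almost everywhere with a function of $\mathcal H$-norm at most $B/3$, then also $\|Q^\dagger-Q^\pi\|^2\le CB^{-6/(d-3)}$.

The proof is in Appendix C.2. Thus the realizable case discussed by Cai et al. does not arise for a fixed problem and radius, even as $m\to\infty$. Recovering $Q^\pi$ requires $B\to\infty$.

### 4.2 Global Convergence

The next two theorems hold on the event of Theorem 4.3, with expectations taken over the samples. They remain true if the iteration starts anywhere in $S_B$. Since $|Q_W(x)-Q^\dagger(x)|\le|W-W^\dagger|$, they also give uniform convergence of the network.

**Theorem 4.5 (Population Update).** For any constant stepsize $\eta\le1/2$,
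$$|W(t)-W^\dagger|\le2B\,e^{-\eta\lambda_0t/5}.$$

The proof is in Appendix C.3.

**Theorem 4.6 (Stochastic Update).** Let $\eta_t=\bigl(16/(1-\gamma^2)+\lambda_0t/4\bigr)^{-1}$. Then $W(t)\to W^\dagger$ almost surely, and for $T\ge2$,
$$\mathbb E|W(T)-W^\dagger|^2\le\frac C{\lambda_B^2T},\qquad\mathbb E\|Q_{\overline W}-Q^\dagger\|^2\le\frac{C\log T}{\lambda_BT}.$$

The proof is in Appendix C.4. None of these bounds depends on $m$.

### 4.3 Sharpness of the Radius

**Theorem 4.7 (Failure beyond $m^{1/4}$).** Let $d\ge4$ be even, $\alpha\in(0,1/4]$ and $B=m^{1/4+\alpha}$. Let $x'\sim\omega$ be independent of $x$. For all large $m$ there is a deterministic reward with $|r|\le1$ and the following property. For any deterministic stepsizes, with probability at least $1-p$,
$$\min_{W\in S_B}\|Q_W-Q^\pi\|\le m^{-c},$$
while all population iterates and their running averages up to time $m^{\alpha(d-2)/3-2}$ satisfy
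$$\|Q_W-Q^\pi\|\ge c/\log m.$$

The proof is in Appendix C.5. This instance satisfies both assumptions with $\Lambda=1$. Take $d\ge50$ and $\alpha=12/(d-2)$, so that the algorithm fails for $m^2$ steps. The conclusions of Theorems 4.3(c) and 4.5 would give error $O(m^{-c})$ after $O(\lambda_B^{-1}\log m)=o(m^2)$ steps. These conclusions therefore hold for $B\le m^{1/4-4/d}$ and cannot both hold at $B=m^{1/4+12/(d-2)}$.

## 5 Proof Sketch

The argument has four lemmas, proved in Appendix B. We apply them a bounded number of times, replacing $p$ by a fixed fraction of itself.

### 5.1 Local Linearization

We look for $W^\dagger$ in the set
$$\mathcal C=\bigl\{V\in S_B:|V_i-W_i(0)|\le c_1/(\varepsilon\sqrt m)\text{ for all }i\bigr\},$$
where no single neuron has moved far. The point $W$ in the next lemma ranges over the whole ball.

**Lemma 5.1 (Linearization around $\mathcal C$).** For a suitable $c_1$, the following holds with probability at least $1-p$. We have $\sup_x|f_0(x)|\le C$. For all $V,V'\in\mathcal C$, $W\in S_B$ and $J\in\{J_V,J_W\}$, with $D=W-V$,
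$$\|Q_W-Q_V-JD\|^2\le C\varepsilon|D|^2,\tag{5.1}$$
$$|(J_W-J_V)^*\delta_{V'}|\le C\varepsilon(1+\|Q_{V'}\|)\,|D|.\tag{5.2}$$

Both errors scale with $D$. Any strong monotonicity of modulus much larger than $\varepsilon$ therefore absorbs them completely.

### 5.2 An Active Constraint via Random Initialization

Let $A_\nu(f)=\min_U\{\|f-J_0U\|^2+\nu|U|^2\}$. We will often use the identity
$$\lambda_BB^2=\lambda_B^{3/d}=B^{-6/(d-3)}\le1.$$

**Lemma 5.2 (Roughness of $f_0$).** Each statement holds with probability at least $1-p$.

(a) For a deterministic $\nu\ge Cm^{-1/2}$, we have $A_\nu(f_0)\le C\nu^{3/d}$, and $A_\nu(h)\le2\nu\|h\|_{\mathcal H}^2$ for all $h\in\mathcal H$.

(b) For a function $q$ that may depend on $W(0)$ but not on $b$, we have $\min_{f\in\mathcal F_B}\|f-q\|^2\ge c\lambda_BB^2$.

We use (a) to show that a network with a small semigradient is close to a function that does not depend on the signs. Part (b) rules this out.

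**Lemma 5.3 (Nonvanishing Semigradient).** With probability at least $1-p$, every $V\in\mathcal C$ satisfies $|\bar g(V)|\ge c\lambda_BB(1+\|Q_V\|)$.

### 5.3 Strong Monotonicity via Curvature

Brouwer's theorem now produces a stationary point on the boundary, and its multiplier dominates the errors in Lemma 5.1.

**Lemma 5.4 (One-Point Strong Monotonicity).** With probability at least $1-p$, there are $W^\dagger\in\mathcal C$ and $\lambda\ge\lambda_0$ with $|W^\dagger-W(0)|=B$ and $\bar g(W^\dagger)=-\lambda(W^\dagger-W(0))$. For every $W\in S_B$, with $D=W-W^\dagger$ and $e=Q_W-Q^\dagger$,
$$\bar g(W)^\top D\ge\frac{1-\gamma^2}2\|e\|^2+\frac\lambda4|D|^2,\tag{5.3}$$
$$\langle\delta_{W^\dagger},e\rangle\ge\frac\lambda4|D|^2.\tag{5.4}$$

Inequality (5.3) gives uniqueness and convergence. Inequality (5.4) places all of $\mathcal N_B$ on one side of a hyperplane through $Q^\dagger$, which gives global optimality.

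## 6 Extension to Policy Optimization

Let $\mu$ be stationary for an exploration policy on a finite action set. Neural Q-learning replaces $Q_W(x')$ by $\max_aQ_W(s',a)$. Its soft version uses $\beta^{-1}\log\sum_ae^{\beta Q_W(s',a)}$. Suppose that the exploration policy gives each action probability at least $\pi_{\min}>\gamma^2$. This implies the exploration assumptions of Cai et al.

**Corollary 6.1.** Theorems 4.3, 4.5 and 4.6 and Proposition 4.4 hold for neural (soft) Q-learning, with $\gamma$ replaced by $\kappa=\gamma/\sqrt{\pi_{\min}}$ and $Q^\pi$ by the (soft) optimal Q-function. The constants also depend on $\pi_{\min}$ and $\beta$.

*Proof.* Both backups are $1$-Lipschitz in the maximum norm over actions, and $\max_ae(s',a)^2\le\pi_{\min}^{-1}\mathbb E[e(x')^2\mid s']$. Hence the sampled target, and with it $\mathcal T$, is $\kappa$-Lipschitz in $L^2$. Also $\sup|\mathcal Tf|\le C+\sup|f|$, and $\sup|\mathcal Tf|\le C(1+\|f\|)$ under Assumption 4.2. The proofs use no other property of $\mathcal T$. ∎

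## 7 Conclusions

At a fixed polynomial width, projected neural TD converges to the unique solution of the Bellman equation projected onto its own network class. Our results concern two layers, and we have not tracked the dependence of the constants on $d$. Theorem 4.7 covers even $d$ and population updates, and it bounds the convergence time without excluding eventual convergence. Deeper networks and the exact threshold in each dimension remain open.

## References

- Agazzi, A. and Lu, J. (2019). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Bai, Y. and Lee, J. D. (2020). Beyond linearization: on quadratic and higher-order approximation of wide neural networks. *ICLR*.
- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
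- Cai, Q., Yang, Z., Lee, J. D. and Wang, Z. (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Cayci, S., Satpathi, S., He, N. and Srikant, R. (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- Chen, G., Li, Y. and Lin, Q. (2024). On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626.
- Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.
- Ke, Z., Wen, Z. and Zhang, J. (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. arXiv:2405.04017.
- Levitin, E. S. and Polyak, B. T. (1966). Constrained minimization methods. *USSR Comput. Math. Math. Phys.* 6.
- Mhaskar, H. N., Narcowich, F. J., Prestin, J. and Ward, J. D. (2010). $L^p$ Bernstein estimates and approximation by spherical basis functions. *Math. Comp.* 79.
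- Polyak, B. T. (2001). Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis* 9.
- Settai, H., Kozuno, T. and Ito, S. (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *JMLR* 19.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Tian, H., Paschalidis, I. C. and Olshevsky, A. (2023). On the performance of temporal difference learning with neural networks. arXiv:2312.05397.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- Tsitsiklis, J. N. and Van Roy, B. (1999). Optimal stopping of Markov processes. *IEEE Trans. Automat. Control* 44.
- Xu, P. and Gu, Q. (2020). A finite-time analysis of Q-learning with neural network function approximation. *ICML*.

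## Appendix A: Background on Spherical Harmonics

Let $\Pi_j$ be the $L^2(\omega)$ projection onto harmonics of degree $j$. This space has dimension $N_j\asymp(1+j)^{d-2}$, and the spherical Laplacian acts on it by $-\ell_j$, where $\ell_j=j(j+d-2)$. The operator
$$\mathcal Sf(w)=\int\sigma(w^\top x)f(x)\,d\omega(x)$$
acts on it by a scalar $s_j$. These scalars are classical (see Bach, 2017, Appendix D). We have $s_1=1/(2d)$ and $s_j=0$ for odd $j\ge3$. For even $j$,
$$|s_j|=\frac{\Gamma(d/2)\,|\Gamma((j-1)/2)|}{4\pi\,\Gamma((j+d+1)/2)}\asymp(1+j)^{-(d+2)/2}.\tag{A.1}$$

On $L^2(\omega)$, the kernel $\Sigma(x,y)=\mathbb E[f_0(x)f_0(y)]$ has eigenvalues $s_j^2$. Since $\langle f,Kf\rangle_\omega=\int|\nabla\mathcal Sf|^2d\omega$ and $\mathcal Sf$ is $1$-homogeneous, $K$ has eigenvalues $s_j^2(1+\ell_j)$.

Let $\Sigma_{>k}$ and $K_{>k}$ be the parts of degree above $k\ge1$. They are positive semidefinite kernels with constant diagonals. Passing from $L^2(\omega)$ to $L^2(\mu)$ therefore preserves their traces, and it increases their operator norms by at most a factor $\Lambda$. Thus, on $L^2(\mu)$,
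$$\operatorname{tr}\Sigma_{>k}=\sum_{j>k}s_j^2N_j\asymp k^{-3},\qquad\|\Sigma_{>k}\|_{\rm op}\le Ck^{-d-2},\qquad\|K_{>k}\|_{\rm op}\le Ck^{-d}.\tag{A.2}$$

For unit vectors $u,v$ at angle $\vartheta$, the addition formula and Szegő (1975, (7.33.6)) give
$$\langle\Pi_j\sigma(u^\top\cdot),\Pi_j\sigma(v^\top\cdot)\rangle_\omega=s_j^2N_jP_j(\cos\vartheta),\qquad|P_j(\cos\vartheta)|\le C(j\sin\vartheta)^{-(d-2)/2},\tag{A.3}$$
where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$.

Finally, the one- and two-dimensional marginals of $\omega$ have bounded densities for $d\ge4$. Hence
$$\mu(|u^\top x|\le\tau)\le C\tau,\qquad\mu(|u^\top x|\le\tau,\ |v^\top x|\le\tau')\le C\tau\tau'/\sin\vartheta.\tag{A.4}$$

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.1

**The initialization.** Put $\zeta=cm^{-1/d}$ and $\theta=cm^{-2/(d-1)}$ with $c$ small. Union bounds and Markov's inequality give, with probability at least $1-p$,
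$$|W_i(0)|\ge2\zeta,\qquad\sin\angle(W_i(0),W_l(0))\ge2\theta\ \ (i\ne l),\qquad|W(0)|^2\le Cm,\qquad\sup|f_0|\le C.$$
The last bound uses Rademacher contraction: $\mathbb E\sup|f_0|\le2\mathbb E|m^{-1/2}\sum_ib_iW_i(0)|\le2$.

For small $c_1$, every $V\in\mathcal C$ satisfies $|V_i|\ge\zeta$ and $|V|^2\le Cm$. In Case II it also satisfies $\sin\angle(V_i,V_l)\ge\theta$, because $m^{-5/(d-2)}\le C\zeta\theta$.

Let $I_i(x)=\mathbf 1\{|V_i^\top x|\le|D_i|\}$. Where $I_i(x)=0$, the activation indicator of neuron $i$ is constant along the segment from $V$ to $W$.

**Proof of (5.1).** Pointwise,
$$|Q_W-Q_V-JD|\le\rho:=m^{-1/2}\sum_i|D_i|I_i.$$
In Case I, Cauchy–Schwarz and (A.4) give
$$\|\rho\|^2\le\frac{|D|^2}m\sum_i\frac{C|D_i|}\zeta\le\frac{CB}{\zeta\sqrt m}|D|^2\le C\varepsilon|D|^2.$$
In Case II, we expand the square and use both parts of (A.4):
$$\|\rho\|^2\le\frac Cm\Bigl(\frac{|D|^3}\zeta+\frac{|D|^4}{\zeta^2\theta}\Bigr)\le CB^2\varepsilon^2|D|^2\le C\varepsilon|D|^2.$$
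The last step uses $B^2\varepsilon\le B^2\lambda_B\le1$.

**Proof of (5.2).** Define
$$[f]=\sup_{|u|=1,\ \tau>0}\tau^{-1}\,\mathbb E_\mu\bigl[|f(x)|\,\mathbf 1\{|u^\top x|\le\tau\}\bigr].$$
Block $i$ of $(J_W-J_V)^*f$ has norm at most $m^{-1/2}\mathbb E_\mu[|f|I_i]$. Hence
$$|(J_W-J_V)^*f|\le\frac{[f]\,|D|}{\zeta\sqrt m}.\tag{B.1}$$
In Case I, $[\delta_{V'}]\le C\sup|\delta_{V'}|\le CB$, which proves (5.2).

In Case II, Assumption 4.2 gives $\sup|\mathcal TQ_{V'}|\le C(1+\|Q_{V'}\|)$. It remains to bound $[Q_{V'}]$. The trace inequality on the parallels $\{u^\top x=s\}$, $|s|\le1/2$, gives $[f]\le C\|f\|_{H^1(\omega)}$.

Take $k=Cm^{2/(d-2)}/\theta$. For $j>k$, (A.3) bounds $|P_j|$ by $1/m$ at every angle between distinct neurons of $V'$. Therefore
$$\|\Pi_jQ_{V'}\|_\omega^2\le2s_j^2N_j|V'|^2/m\le Cj^{-4}\qquad(j>k).$$
Using the lower bound on the density for the degrees $j\le k$, we get
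$$\|Q_{V'}\|_{H^1(\omega)}^2=\sum_j(1+\ell_j)\|\Pi_jQ_{V'}\|_\omega^2\le Ck^2\|Q_{V'}\|^2+C.$$
Thus $[\delta_{V'}]\le Ck(1+\|Q_{V'}\|)$. Since $k/(\zeta\sqrt m)\le C\varepsilon$, (B.1) proves (5.2). ∎

### B.2 Proof of Lemma 5.2

The kernel of $K_m=J_0J_0^*$ is an average of $m$ independent kernels that are bounded by $1$ and have mean $K$. Hence $\mathbb E\|K_m-K\|_{\rm HS}^2\le1/m$. We work on the event $\|K_m-K\|_{\rm op}\le Cm^{-1/2}$.

**Part (a).** For $\nu\ge2\|K_m-K\|_{\rm op}$, we have $K_m+\nu\succeq(K+\nu)/2$. The ridge regression identity gives
$$A_\nu(f)=\nu\langle f,(K_m+\nu)^{-1}f\rangle\le2\nu\langle f,(K+\nu)^{-1}f\rangle=2\min_{h\in\mathcal H}\bigl\{\|f-h\|^2+\nu\|h\|_{\mathcal H}^2\bigr\}.$$
This proves the claim for $h\in\mathcal H$.

For $f_0$ and $\nu\le1$, take $k=\lceil\nu^{-1/d}\rceil$ and $h=\sum_{j\le k}\Pi_jf_0$. By Appendix A,
$$\mathbb E\|f_0-h\|^2\le Ck^{-3},\qquad\mathbb E\|h\|_{\mathcal H}^2\le\sum_{j\le k}\frac{N_j}{1+\ell_j}\le Ck^{d-3}.$$
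For $\nu>1$, take $h=0$. Markov's inequality gives $A_\nu(f_0)\le C\nu^{3/d}$, with $C$ independent of $\nu$.

**Part (b).** Let $k=\lceil MB^{2/(d-3)}\rceil$ for a large constant $M$. Let $\Pi^\perp$ be the $L^2(\mu)$ projection onto the orthogonal complement of the polynomials of degree at most $k$. By (A.2),
$$\|\Pi^\perp J_0\|_{\rm op}\le C(k^{-d/2}+m^{-1/4}).\tag{B.2}$$

Put $\Sigma'=\Pi^\perp\Sigma\Pi^\perp$. Then $\|\Sigma'\|_{\rm op}\le Ck^{-d-2}$ and $\operatorname{tr}\Sigma'\le Ck^{-3}$. The removed space has dimension at most $Ck^{d-1}$, and $\Sigma\succeq\Sigma_{>l}$ for every $l$. Hence
$$\operatorname{tr}\Sigma'\ge\operatorname{tr}\Sigma_{>l}-Ck^{d-1}\|\Sigma_{>l}\|_{\rm op}\ge cl^{-3}-Ck^{d-1}l^{-d-2}.$$
Taking $l$ to be a large constant multiple of $k$ gives $\operatorname{tr}\Sigma'\ge ck^{-3}$.

Let $X_i=\Pi^\perp\sigma(W_i(0)^\top\cdot)$ and $Y=\Pi^\perp f_0=m^{-1/2}\sum_ib_iX_i$. We have $\|X_i\|^2\le C|W_i(0)|^2k^{-3}$ and $\mathbb E\|Y\|^2=\operatorname{tr}\Sigma'$. Moreover,
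$$\operatorname{Var}\|Y\|^2\le v:=\mathbb E\|X_1\|^4/m+2\operatorname{tr}(\Sigma'^2)\le Ck^{-6}(m^{-1}+k^{1-d}).$$
Let $\hat q$ be the unit vector along $\Pi^\perp q$, or zero if $\Pi^\perp q=0$. Since $\hat q$ does not depend on $b$,
$$\mathbb E\langle Y,\hat q\rangle^2=\mathbb E\frac1m\sum_i\langle X_i,\hat q\rangle^2\le\mathbb E\Bigl\|\frac1m\sum_iX_i\otimes X_i\Bigr\|_{\rm HS}\le\sqrt v.$$

Here $k\ge M$ and $m\ge c_*^{-2}$ are large. By the Chebyshev and Markov inequalities, with the required probability,
$$\|Y-\Pi^\perp q\|^2\ge\|Y\|^2-\langle Y,\hat q\rangle^2\ge ck^{-3}.$$
Together with (B.2), this gives for all $|U|\le B$
$$\|f_0+J_0U-q\|\ge ck^{-3/2}-CBk^{-d/2}-CBm^{-1/4},$$
with constants independent of $M$. We have $Bk^{-d/2}\le M^{-(d-3)/2}k^{-3/2}$ and $B^2m^{-1/2}\le c_*\lambda_BB^2$. Choosing $M$ large and then $c_*$ small proves the claim. ∎

### B.3 Proof of Lemma 5.3

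Let $\nu=\tau\lambda_B$ for a small constant $\tau$. By (2.1), the Lipschitz map
$$U\mapsto J_0^*\delta(J_0U)+\nu U$$
is strongly monotone, so it has a unique zero $U^\circ$. Flipping $b_i$ flips $U_i^\circ$. Therefore $q=J_0U^\circ$ does not depend on $b$, and Lemma 5.2(b) applies to it.

For $c_*$ small relative to $\tau$, Lemma 5.2(a) gives $f_0=J_0U+\phi$ with
$$\|\phi\|^2+\nu|U|^2\le C\tau^{3/d}\lambda_BB^2.$$
Fix $W\in S_B$ and put $\Delta=W-W(0)$. By (5.1), $Q_W=f_0+J_0\Delta+R$ with $\|R\|^2\le Cc_*\lambda_BB^2$.

The vector $Z=\Delta+U-U^\circ$ satisfies $J_0Z=Q_W-q-\phi-R$. By (2.2) and the equation for $U^\circ$,
$$\begin{aligned}(1-\gamma^2)\|Q_W-q\|^2-\|\phi+R\|^2&\le2\langle\delta_W-\delta(q),J_0Z\rangle\\&=2\bigl(J_0^*\delta_W+\nu(\Delta+U)\bigr)^\top Z-2\nu|Z|^2\\&\le\frac1{2\nu}\bigl|J_0^*\delta_W+\nu(\Delta+U)\bigr|^2.\end{aligned}$$
Applying Lemma 5.2(b) to $Q_W-R\in\mathcal F_B$ yields
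$$c\lambda_BB^2\le|J_0^*\delta_W|^2/\nu+C(\tau+\tau^{3/d}+c_*)\lambda_BB^2.$$
Fix $\tau$ small, and then take $c_*$ small. We obtain $|J_0^*\delta_W|\ge c\lambda_BB$.

We also have $\|f_0+R\|\le C$, so
$$B|J_0^*\delta_W|\ge\langle\delta_W,Q_W-f_0-R\rangle\ge(1-\gamma)\|Q_W\|^2-C(1+\|Q_W\|).$$
When $\|Q_W\|$ exceeds a constant, the right side is at least $1+\|Q_W\|$. Since $1/B\ge\lambda_BB$, the two estimates combine to give
$$|J_0^*\delta_W|\ge c\lambda_BB(1+\|Q_W\|)\qquad\text{for all }W\in S_B.$$
For $V\in\mathcal C$, (5.2) gives $|\bar g(V)-J_0^*\delta_V|\le Cc_*\lambda_BB(1+\|Q_V\|)$, and the lemma follows. ∎

### B.4 Proof of Lemma 5.4

On the compact convex set $\mathcal C$, define
$$\Psi(V)=W(0)-B\,\bar g(V)/|\bar g(V)|.$$
This map is continuous by (5.2) and Lemma 5.3. Each block of $\bar g(V)$ has norm at most $C(1+\|Q_V\|)/\sqrt m$. Therefore
$$|\Psi(V)_i-W_i(0)|\le\frac C{\lambda_B\sqrt m}\le\frac{Cc_*}{\varepsilon\sqrt m},$$
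so $\Psi$ maps $\mathcal C$ into itself. Brouwer's theorem gives a fixed point $W^\dagger$. Its multiplier is
$$\lambda=|\bar g(W^\dagger)|/B\ge c_0\lambda_B(1+\|Q^\dagger\|).$$

Let $W\in S_B$. Expanding $|W-W(0)|^2\le|W^\dagger-W(0)|^2$ gives
$$\bar g(W^\dagger)^\top D\ge\frac\lambda2|D|^2.\tag{B.3}$$
Put $R=J_WD-e$. For small $c_*$, Lemma 5.1 gives
$$\|R\|^2\le\frac\lambda8|D|^2,\qquad|(J_W-J_{W^\dagger})^*\delta_{W^\dagger}|\le\frac\lambda8|D|.\tag{B.4}$$
With $v=\delta_W-\delta_{W^\dagger}$, we have
$$\bar g(W)=J_W^*v+(J_W-J_{W^\dagger})^*\delta_{W^\dagger}+\bar g(W^\dagger).\tag{B.5}$$
Take the inner product with $D$. Inequalities (2.2), (B.3) and (B.4) give (5.3).

Finally, applying (B.4) along the segment from $W^\dagger$ to $W$ gives
$$\langle\delta_{W^\dagger},e\rangle=\int_0^1D^\top J_{W^\dagger+sD}^*\delta_{W^\dagger}\,ds\ge\Bigl(\frac\lambda2-\frac\lambda8\Bigr)|D|^2,$$
which proves (5.4). ∎

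## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.3

We work on the event of Lemmas 5.1 and 5.4.

(a) The point $W^\dagger$ is stationary by (B.3). Any stationary $W$ satisfies $\bar g(W)^\top(W-W^\dagger)\le0$, so $W=W^\dagger$ by (5.3).

(b) By (5.4), every $W\in S_B$ satisfies
$$\|Q_W-\mathcal TQ^\dagger\|^2-\|Q^\dagger-\mathcal TQ^\dagger\|^2=\|e\|^2+2\langle\delta_{W^\dagger},e\rangle\ge0.$$
Thus $\mathrm{MSPBE}_{\mathcal N_B}(Q^\dagger)=0$.

Conversely, let $W\ne W^\dagger$ and put $W_s=W-sD$ for $s\in[0,1]$. The Lipschitz function $s\mapsto\frac12\|Q_{W_s}-\mathcal TQ_W\|^2$ has, almost everywhere, derivative
$$-\bar g(W_s)^\top D-\langle\mathcal TQ_{W_s}-\mathcal TQ_W,J_{W_s}D\rangle\le\bigl(-(1-s)\lambda/4+s\bigr)|D|^2,$$
by (5.3). This is negative for small $s$. Hence $Q_W$ is not a nearest point to $\mathcal TQ_W$.

(c) Apply (2.1) to $Q^\dagger$ and $Q^\pi$, and then use (5.4):
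$$\sqrt{1-\gamma^2}\,\|\delta_{W^\dagger}\|\,\|Q^\dagger-Q^\pi\|\le\langle\delta_{W^\dagger},Q^\dagger-Q^\pi\rangle\le\langle\delta_{W^\dagger},Q_W-Q^\pi\rangle.$$
Since $\delta_{W^\dagger}\ne0$, Cauchy–Schwarz gives the claim. ∎

### C.2 Proof of Proposition 4.4

The lower bound for $\mathcal F_B$ is Lemma 5.2(b) with $q=Q^\pi$. By (5.1), each network in $\mathcal N_B$ is within squared distance $Cc_*\lambda_BB^2$ of $\mathcal F_B$. The bound therefore extends to $\mathcal N_B$.

For the upper bound, apply Lemma 5.2(a) with $\nu=M\lambda_B$. Let $U$ and $U'$ attain $A_\nu(f_0)$ and $A_\nu(Q^\pi)$. Then
$$|U|^2\le CM^{3/d-1}B^2,\qquad|U'|^2\le2B^2/9.$$
For a large constant $M$, the point $W=W(0)-U+U'$ lies in $S_B$. By Lemma 5.2(a) and (5.1), it satisfies $\|Q_W-Q^\pi\|^2\le C\lambda_BB^2$. Theorem 4.3(c) completes the proof. ∎

### C.3 Proof of Theorem 4.5

Let $W^+$ be the iterate after $W$, and put $D^+=W^+-W^\dagger$. The projection inequality is $(D-\eta\bar g(W)-D^+)^\top D^+\ge0$. Combining it with (B.3) at $W^+$ gives
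$$(1+\eta\lambda/2)|D^+|\le\bigl|D-\eta\bigl(\bar g(W)-\bar g(W^\dagger)\bigr)\bigr|.$$
With $v$ and $R$ as in Appendix B.4, (2.1) and $\eta\le1/2$ give
$$|D-\eta J_W^*v|^2\le|D|^2-\frac\eta2\|v\|^2+2\eta\|v\|\|R\|\le|D|^2+2\eta\|R\|^2.$$
By (B.4) and (B.5),
$$|D^+|\le\frac{1+\eta\lambda/4}{1+\eta\lambda/2}\,|D|\le(1-\eta\lambda_0/5)\,|D|.$$
The last step holds because the ratio decreases in $\lambda$ and $\eta\lambda_0\le1/2$. ∎

### C.4 Proof of Theorem 4.6

Write $D_t=W(t)-W^\dagger$ and $e_t=Q_{W(t)}-Q^\dagger$, and let $\mathbb E_t$ condition on the past. Theorem 4.3(c) with $W=W(0)$ gives $\|Q^\dagger\|\le C$. Hence $\mathbb E_t|g|^2\le C+8\|e_t\|^2$. Nonexpansiveness of the projection and (5.3) give
$$\mathbb E_t|D_{t+1}|^2\le\Bigl(1-\frac{\eta_t\lambda_0}2\Bigr)|D_t|^2-\frac{1-\gamma^2}2\eta_t\|e_t\|^2+C\eta_t^2.\tag{C.1}$$

Put $y_t=\mathbb E|D_t|^2$ and $u_t=16/(1-\gamma^2)+\lambda_0t/4$. Multiplying (C.1) by $u_t^2$ gives $u_t^2y_{t+1}\le u_{t-1}^2y_t+C$. Hence
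$$y_T\le\frac{C(B^2+T)}{(\lambda_BT)^2}.$$
This proves the first bound for $T\ge B^2$. For $T<B^2$, it follows from $y_T\le4B^2$ and $\lambda_B\le B^{-2}$.

The nonnegative supermartingale $|D_t|^2+C\sum_{s\ge t}\eta_s^2$ has mean tending to zero. Thus $D_t\to0$ almost surely.

Multiplying (C.1) by $u_t$ and telescoping gives
$$\sum_{t<T}\mathbb E\bigl[\|e_t\|^2+\lambda_B|D_t|^2\bigr]\le CB^2+C\sum_{t<T}\eta_t\le\frac{C\log T}{\lambda_B}.$$
By (5.1), throughout $S_B$ the quantity $\|e\|^2+\lambda_B|D|^2$ is within constant factors of $\|J_{W^\dagger}D\|^2+\lambda_B|D|^2$. The latter is convex in $D$, so Jensen's inequality gives the bound for $\overline W$. ∎

### C.5 Proof of Theorem 4.7

Here $\mu=\omega$. Let $k=\lceil m^{\alpha/3}\rceil$.

**Step 1: a function orthogonal to most neurons.** Choose a nonzero radial Schwartz function $\chi(|z|)\ge0$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball. The square of a real radial Schwartz function with spectrum in the ball of radius $1/2$ is one such choice. For a unit vector $u$, set
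$$G(s)=\int_0^\infty t^d\chi(t)\cos(st)\,dt,\qquad\varphi_u(x)=G(ku^\top x).$$
The function $G$ is even and square integrable, it is bounded together with each of its derivatives, and $G(0)>0$. Hence $\|\varphi_u\|^2\asymp1/k$. In polar coordinates,
$$\mathcal S\varphi_u(w)=c\int_{\mathbb R^d}\sigma(w^\top z)\,\chi(|z|)\cos(ku^\top z)\,dz.$$

The spectrum of $\chi(|z|)\cos(ku^\top z)$ lies in the unit balls around $\pm ku$. If $\sin\angle(w,u)>1/k$, the line $\mathbb Rw$ misses these balls, so the marginal of this function along $w$ vanishes. Thus $\mathcal S\varphi_u$ vanishes outside the double cone $\{\sin\angle(w,u)\le1/k\}$, whose angular measure is at most $Ck^{1-d}$.

For even $d$ and even $j$, (A.1) gives
$$s_j^{-2}=c\prod_{l=0}^{d/2}\bigl(\ell_j+(2l-1)(d-1-2l)\bigr).$$
So there is a polynomial $\mathcal L$ in the spherical Laplacian, of differential order $d+2$, with $\mathcal L\mathcal S^2=I$ on smooth even functions. Put
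$$\psi_u=\mathcal L\mathcal S\varphi_u=\mathcal S\mathcal L\varphi_u.$$
The first expression shows that $\psi_u$ is supported in the double cone. The second shows that $|\psi_u|\le Ck^{d+2}$. Hence $\varphi_u=\mathcal S\psi_u$ with $\|\psi_u\|_{L^1(\omega)}\le Ck^3$.

**Step 2: the reward.** Let $F=\sum_{l=1}^k\xi_l\varphi_{u_l}$, with independent uniform signs $\xi_l$ and directions $u_l$. Then $\mathbb E\|F\|^2\ge c$, and $\|F\|^2\le Ck$ always.

At each $x$, the summands are bounded and centered, and their total variance is at most $C$. Also, $F$ is $Ck^2$-Lipschitz. Bernstein's inequality on a $k^{-2}$-net gives $\mathbb P(\sup|F|>C\log k)\le k^{-2}$. Some realization therefore has both $\|F\|\ge c$ and $\sup|F|\le C\log k$.

Fix this realization and put $r=F/(C\log k)$. Then $|r|\le1$ and $\|r\|\ge c/\log m$. Moreover,
$$Q^\pi=r+\frac\gamma{1-\gamma}\int r\,d\omega=\mathcal S\psi,\qquad\|\psi\|_{L^1(\omega)}\le A:=Ck^4.$$
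Let $\Omega$ be the union of the $k$ double cones, with the origin removed. Its angular measure is at most $Ck^{2-d}$.

**Step 3: the algorithm misses the reward.** If no $W_i$ lies in $\Omega$, then $J_W^*r=0$ and $\langle Q_W,r\rangle=0$. The first identity says that $\bar g(W)$ equals the semigradient for zero reward. The second gives $\langle Q^\pi-Q_W,r\rangle\ge\|r\|^2$, and so $\|Q_W-Q^\pi\|\ge\|r\|$.

The zero-reward iteration commutes with a simultaneous rotation of all neurons, and the initialization is rotation invariant. Hence each block of each iterate, or of each running average, lies in $\Omega$ with probability at most $Ck^{2-d}$. By a union bound, with probability at least $1-C/m$, none does so up to time $k^{d-2}/m^2$. On this event, induction shows that the iterations with reward $r$ and with zero reward coincide. This proves the lower bound.

**Step 4: the ball contains a good network.** The radius $B_1=m^{1/40}$ satisfies Case I for large $m$. Proposition 4.4 with zero reward gives $W^1\in S_{B_1}$ with $\|Q_{W^1}\|\le CB_1^{-3/(d-3)}$.

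Let $n=\lceil A\sqrt m\rceil\le Cm^{1/2+4\alpha/3}\le Cm^{5/6}$. With the required probability, the first $3n$ neurons include at least $n$ of each sign, and
$$\sum_{i\le3n}|W_i(0)|^2\le Cn,\qquad\Bigl\|\sum_{i\le3n}b_i\sigma(W_i(0)^\top\cdot)\Bigr\|\le C\sqrt n.$$
Setting these neurons of $W^1$ to zero changes the network by at most $CB_1\sqrt{n/m}\le Cm^{1/40-1/12}$.

Sample $n$ unit vectors $v_l^\pm$ from each of the normalized positive and negative parts $\psi^\pm$ of $\psi$. By the variance bound for an average, some outcome satisfies
$$\Bigl\|\mathcal S\psi^\pm-\frac{\|\psi^\pm\|_{L^1}}n\sum_{l\le n}\sigma\bigl((v_l^\pm)^\top\cdot\bigr)\Bigr\|\le\frac A{\sqrt n}\le Cm^{-1/12}.$$
Realize these sums with $2n$ of the zeroed neurons of the appropriate signs. The required weights $\sqrt m\,\|\psi^\pm\|_{L^1}v_l^\pm/n$ have norm at most $1$. For large $m$, the resulting $W$ satisfies $\|Q_W-Q^\pi\|\le m^{-c}$ and
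$$|W-W(0)|^2\le B_1^2+Cn\le m^{1/2+2\alpha}=B^2.\qquad∎$$

## Appendix D: Extension to Markov Sampling

Suppose that step $t$ uses the pair $(x_t,x_{t+1})$ from a single trajectory. Assume that, from every starting point, the law of the chain after $n$ steps is within $\iota\varrho^n$ of $\mu$ in total variation, where $\varrho\in(0,1)$.

**Theorem D.1.** In Case I, take a constant stepsize $\eta\le1/2$ and put $n=\lceil\log\eta/\log\varrho\rceil$. On the event of Theorem 4.3, for $T\ge n$,
$$\mathbb E|W(T)-W^\dagger|^2\le4B^2e^{-\eta\lambda_0(T-n)/4}+\frac{C(1+\iota)B^2n\eta}{\lambda_B}.$$
For large $T$, the choice $\eta=8\log T/(\lambda_0T)$ gives the rate $O(\log^2T/T)$.

*Proof.* We use the delay argument of Bhandari et al. (2018), with an extra term for the jumps of the sampled gradient. For $t\ge n$, put
$$V=W(t-n),\qquad D=V-W^\dagger,\qquad\Xi(W)=g(W;x_t,x_{t+1})^\top(W-W^\dagger).$$
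Each block of $g$ has norm at most $CB/\sqrt m$. Each projection scales the displacement from $W(0)$ by a factor in $[1-C\eta,1]$. Hence
$$|W_i(t)-V_i|\le\tau_i:=Cn\eta\bigl(B/\sqrt m+|V_i-W_i(0)|\bigr),\qquad\sum_i\tau_i^2\le C(Bn\eta)^2.$$
It follows that
$$\Xi(W(t))\ge\Xi(V)-CB^2n\eta-CB\rho(x_t),\qquad\rho(x)=\frac1{\sqrt m}\sum_i|D_i|\,\mathbf 1\{|V_i^\top x|\le\tau_i\}.$$

Conditionally on $x_0,\dots,x_{t-n}$, the point $V$ and the function $\rho$ are fixed. Replacing the law of $(x_t,x_{t+1})$ by the stationary law changes the expectation of the right side by at most $CB^2\iota\eta$.

To bound $\mathbb E_\mu\rho$, use (A.4) for the neurons with $|V_i|\ge\zeta/2$. The other neurons have $|D_i|\ge\zeta/2$, because $|W_i^\dagger|\ge\zeta$. Thus
$$B\,\mathbb E_\mu\rho\le\frac{CB}{\zeta\sqrt m}\Bigl(\sum_i|D_i|\tau_i+|D|^2\Bigr)\le C\varepsilon\bigl(B^2n\eta+|D|^2\bigr).$$
By (5.3), the stationary mean of $\Xi(V)$ is at least $\lambda_0|D|^2/4$. For small $c_*$, we conclude that
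$$\mathbb E\,\Xi(W(t))\ge\frac{\lambda_0}8y_t-C(1+\iota)B^2n\eta,\qquad y_t=\mathbb E|W(t)-W^\dagger|^2.$$
Therefore $y_{t+1}\le(1-\eta\lambda_0/4)y_t+C(1+\iota)B^2n\eta^2$. Iterating from $t=n$ proves the theorem. ∎
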